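# The Price of Finite Gain in Minimally Invasive Reach-avoid Synthesis for Fully Actuated Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimally invasive reach-avoid synthesis seeks the feedback closest in $L^2$ to a nominal controller among those that steer every safe state into a target set without leaving the safe set. We determine how the least squared distance $J(L)$ decays as the allowed Lipschitz constant $L$ grows. We consider smooth, fully actuated systems of dimension $n\ge2$ on a smooth, compact, connected safe set. The nominal input and the input that holds the state at rest are assumed interior to a convex input set, and the nominal equilibria are assumed hyperbolic and off the boundaries. If the nominal closed loop points strictly into the safe set, then $J(L)=O(L^{1-n})$, even for chaotic dynamics. This order is sharp whenever there is an equilibrium or an attractor away from the target. If, in addition, the nominal trajectories that miss the target converge to equilibria of a common index, then $L^{n-1}J(L)$ converges to an explicit multiple of the length of a weighted Steiner tree joining these equilibria to the target, and near-optimal modifications concentrate on such trees. If the nominal closed loop points out of the safe set somewhere, then $J(L)$ has order $1/L$, and for $n\ge3$ the constant is an explicit boundary integral.

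## I. Introduction

A controller tuned for performance may violate a state constraint, or may trap the state before the task is finished. It is then natural to repair the controller while changing it as little as possible. Xue [1] posed this as an optimization over feedback laws: minimize the $L^2$ distance to the nominal controller over the safe set, subject to a reach-avoid specification. He introduced exponential, asymptotic and lax control guidance-barrier functions to certify the specification, and compared them numerically on linear controllers. The lax conditions are the least restrictive of the three.

The controllers in [1] must be Lipschitz, but their Lipschitz constant is not limited. In an implementation it is limited, since it is the gain from measurement error to input error. This paper asks what the repair costs at gain $L$, and where in the state space the effort is spent. We answer these questions for large $L$ and fully actuated systems, under Assumption 1 below. Let $J(L)$ be the least squared distance. There are three main results.

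1. For a strictly safe nominal controller, $J(L)=O(L^{1-n})$. This is the cost of acting near a curve of finite length, although the nominal flow may be chaotic. A matching lower bound holds if the flow has an equilibrium or an attractor away from the target.
2. Suppose that the nominal controller is strictly safe and fails only by converging to equilibria, all of the same index. Then $J(L)\sim c_nS\,L^{1-n}$, where $S$ is the value of a weighted Steiner problem in which edges along the boundary of the safe set count half. This covers planar gradient controllers whose undesired equilibria are all saddles.
3. For an unsafe nominal controller, $J(L)$ has order $1/L$. For $n\ge3$ the leading constant depends only on the violation at the boundary. It does not depend on the target or on the interior dynamics.

### Related Work

Safety filters based on control barrier functions minimize the modification pointwise [2]. They can create undesired equilibria and limit cycles [3], [4], [5]. Navigation functions converge from almost every state but leave saddles [6], and further topological restrictions on continuous feedback appear in [7], [8]. Certificates for reaching a set were studied in [9], and recent converse theorems include [10], [11]. These works concern the existence of controllers and certificates, or the behaviour of a given design. The closest work is [1]. We know of no earlier estimate of the optimal value of its problem in terms of the gain.

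Several tools are borrowed. For smooth vector fields, Lemma 1 is in [12]. Moving critical points away by a diffeomorphism is classical [13]. Disjoint flow boxes and mirror-symmetric insertions come from Wilson's plugs [14], and dyadic merging comes from branched transport [15]. Lemma 5 adapts the density proof of Gołąb's semicontinuity theorem. Connections between point defects govern the energy of harmonic maps [16], and Steiner problems arise as limits of other functionals in [17], [18].

Section II states the problem and gives two constructions. Section III gives the main theorems, and Section IV gives examples. All proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for an open ball, $a_+=\max\{a,0\}$, and $\mathcal H^j$ for Hausdorff measure. Length means $\mathcal H^1$. A continuum is a nonempty compact connected set. The letters $M$ and $c$ denote positive constants that may change between occurrences and never depend on the gain.

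## II. Reach-avoid Controllers Synthesis with Bounded Gain

### A. Preliminaries

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subseteq\mathbb R^n,\quad n\ge2,$$
with safe set $\mathcal C=\{h>0\}$, target set $\mathcal X_r$ and nominal controller $k$. For a feedback $u$, put $F_u=f+gu$ and $\mathcal L_{w,u}=\nabla w\cdot F_u$. We abbreviate $F=F_k$ and $d_\partial(x)=\operatorname{dist}(x,\partial\mathcal C)$.

**Definition 1.** A Lipschitz map $u:\overline{\mathcal C}\to\mathcal U$ is a *reach-avoid controller* if every trajectory of $F_u$ starting in $\overline{\mathcal C}$ enters $\mathcal X_r$ and remains in $\overline{\mathcal C}$ until then.

**Problem 1.** Determine the behaviour, as $L\to\infty$, of
$$J(L)=\inf\Big\{\int_{\mathcal C}|u-k|^2dx:\ u\text{ is a reach-avoid controller},\ \operatorname{Lip}(u)\le L\Big\}.$$

The following assumption is in force throughout.

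**Assumption 1.**

1. The maps $f,g,h,k$ are smooth. The set $\mathcal C$ is bounded and connected, and $\nabla h\ne0$ on $\{h=0\}$. The set $\mathcal X_r$ is open and nonempty, and $\overline{\mathcal X_r}\subset\mathcal C$.
2. The matrix $g$ is invertible on $\overline{\mathcal C}$, and $\mathcal U$ is closed and convex. On $\overline{\mathcal C}$, both $k$ and the *holding input* $u_e=-g^{-1}f$ take values in the interior of $\mathcal U$.
3. The set $Z$ of zeros of $F$ in $\overline{\mathcal C}\setminus\mathcal X_r$ consists of hyperbolic equilibria, none of them on $\partial\mathcal C\cup\partial\mathcal X_r$. In particular, $Z$ is finite.

We call $u$ *strictly safe* if $\mathcal L_{h,u}>0$ on $\partial\mathcal C$.

Definition 1 is the closed-set version of the definition in [1]. The next two statements show that it is exactly what the lax conditions of [1] certify.

**Lemma 1.** *Let $Y$ be a bounded Lipschitz vector field on $\mathbb R^n$, and let $K$ be a compact set containing no forward trajectory of $Y$. Then there is a smooth $w$ with $\nabla w\cdot Y>0$ on $K$.*

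**Proposition 1.** *A Lipschitz map $u:\overline{\mathcal C}\to\mathcal U$ is a reach-avoid controller if and only if there are $\beta\ge0$ and $w\in C^1$ such that*
$$\mathcal L_{h,u}\ge-\beta h\ \text{ near }\partial\mathcal C\text{ in }\overline{\mathcal C},\qquad \mathcal L_{w,u}>0\ \text{ on }\overline{\mathcal C}\setminus\mathcal X_r. \tag{1}$$

Thus $J(L)$ is the squared optimal value of the lax program of [1], with zero slack, over all controllers of gain at most $L$.

### B. Two Constructions

*1) Braking.* In a region where the system has been brought to rest, arbitrarily small further inputs can reroute all trajectories. The next lemma shows that only the braking has to be paid for. Put $M_0=2\operatorname{Lip}(u_e)+1$.

**Lemma 2.** *Let $u_0:\overline{\mathcal C}\to\mathcal U$ be Lipschitz and strictly safe. Let $N\subseteq\mathcal C$ be a nonempty open set each of whose components meets $\mathcal X_r$. Suppose that every trajectory of $F_{u_0}$ meets $N\cup\mathcal X_r$. Then for every $\Lambda>0$ there is a feedback $u_1$ with*
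$$|u_1-u_0|=\big(|u_0-u_e|-\Lambda\operatorname{dist}(\cdot,N)\big)_+,\qquad J\big(\operatorname{Lip}(u_0)+\Lambda+M_0\big)\le\int_{\mathcal C}|u_1-k|^2dx.$$

We will take $N$ to be a union of sets $\{x\in\mathcal C:\operatorname{dist}(x,\Sigma)<r\}$, where $\Sigma\subset\overline{\mathcal C}$ is a continuum. Since $\partial\mathcal C$ is smooth, such a set is connected for all small $r$.

*2) Gathering.* For a general flow, a thin neighbourhood of a curve does not meet every trajectory. We therefore first make the trajectories merge, as the tributaries of a river do.

**Lemma 3.** *For every $\eta>0$ there are a constant $M$ and a locally finite set $P\subset[0,1]\times\mathbb R^{n-1}$ with the following property. For all large $\lambda$ there is a map $b:\mathbb R\times\mathbb R^{n-1}\to\mathbb R^{n-1}$, zero for $t\notin(0,1)$ and $\mathbb Z^{n-1}$-periodic in $y$, such that*
$$|b|\le\eta,\qquad\operatorname{Lip}(b)\le M\lambda,\qquad\int_{[0,1]^n}|b|^2\le M\lambda^{1-n},$$
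*and the graph over $[0,1]$ of every solution of $\dot y=b(t,y)$ passes within $M/\lambda$ of $P$.*

The important point is that $P$ does not depend on $\lambda$. Inserting this field into flow boxes gives the following.

**Lemma 4.** *For all small $s,\eta>0$ there are a constant $M$ and a finite set $\mathcal P\subset\mathcal C$ with the following property. For all large $\lambda$ there is a map $v$, zero on $\{d_\partial\le s/2\}$, such that*
$$k+v\in\mathcal U,\qquad|v|\le\eta,\qquad\operatorname{Lip}(v)\le\lambda,\qquad\int_{\mathcal C}|v|^2\le M\lambda^{1-n}.$$
*Moreover, let $u_0$ be any strictly safe Lipschitz controller equal to $k+v$ on $\{d_\partial\ge s/2\}$. Then every trajectory of $F_{u_0}$ enters $\mathcal X_r$, or passes within $M/\lambda$ of $\mathcal P$, or stays forever in $\{d_\partial<s\}$.*

## III. The Optimal Cost

### A. Safe Nominal Controllers

**Theorem 1.** *Let Assumption 1 hold and let $k$ be strictly safe. Then $J(L)\le ML^{1-n}$ for all large $L$. If $Z\neq\emptyset$, or if $F$ has a nonempty compact asymptotically stable set in $\mathcal C\setminus\overline{\mathcal X_r}$, then also $J(L)\ge cL^{1-n}$ for all large $L$.*

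To identify the constant, let $\rho=|k-u_e|$ be the effort needed to stop the nominal motion. Define
$$\omega=\begin{cases}\rho^{n+1}&\text{in }\mathcal C,\\ \tfrac12\rho^{n+1}&\text{on }\partial\mathcal C,\end{cases}\qquad\qquad \ell(\Gamma)=\int_\Gamma\omega\,d\mathcal H^1,$$
and
$$c_n=\int_{\mathbb R^{n-1}}(1-|y|)_+^2\,dy=\frac{2\operatorname{vol}(B^{n-1})}{n(n+1)},$$
where $B^{n-1}$ is the unit ball of $\mathbb R^{n-1}$. The *index* of $z\in Z$ is $\operatorname{sign}\det DF(z)$.

**Definition 2.** A *network* is a compact set $\Gamma$ with $Z\subseteq\Gamma\subseteq\overline{\mathcal C}$, each of whose components meets $Z$. It is *grounded* if every component meets $\overline{\mathcal X_r}$. It is *balanced* if the indices sum to zero in every component that misses $\overline{\mathcal X_r}$. Let $S$ and $S_0$ be the infima of $\ell$ over grounded and balanced networks, respectively.

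Thus $S$ is the value of the weighted Steiner problem that joins $Z$ to the target. We have $S_0\le S$. If all indices agree, every balanced network is grounded, and so $S_0=S$.

The lower bound rests on the following estimate.

**Lemma 5.** *Let $v_i$ be $L_i$-Lipschitz on $\overline{\mathcal C}$, with $L_i\to\infty$. Let $A_i\subseteq\overline{\mathcal C}$ be continua that converge to $\Gamma$ in the Hausdorff metric, and suppose $|v_i|\ge\rho$ on $A_i$. If the measures $L_i^{n-1}|v_i|^2dx$ on $\overline{\mathcal C}$ converge weakly to a finite measure $\mu$, then $\mu\ge c_n\,\omega\,\mathcal H^1|_\Gamma$.*

**Theorem 2.** *Let Assumption 1 hold and let $k$ be strictly safe.*

1. *We have $\liminf_{L\to\infty}L^{n-1}J(L)\ge c_nS_0$.*
2. *If every nominal trajectory enters $\mathcal X_r$ or converges to a point of $Z$, then $\limsup_{L\to\infty}L^{n-1}J(L)\le c_nS$.*
3. *If, in addition, all points of $Z$ have the same index, then*
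$$\lim_{L\to\infty}L^{n-1}J(L)=c_nS.$$
*In this case, let $u_i$ be reach-avoid controllers with $\operatorname{Lip}(u_i)\le L_i\to\infty$ and $L_i^{n-1}\int_{\mathcal C}|u_i-k|^2\to c_nS$. Then, along a subsequence,*
$$L_i^{n-1}|u_i-k|^2dx\rightharpoonup c_n\,\omega\,\mathcal H^1|_\Gamma$$
*for a grounded network $\Gamma$ with $\ell(\Gamma)=S$.*

**Remark 1.** The controllers that prove the upper bound almost stop the system along the tree. Problem 1, like the problem in [1], places no bound on the arrival time, and we claim none.

### B. Unsafe Nominal Controllers

For $\xi\in\partial\mathcal C$, let
$$\delta(\xi)=\operatorname{dist}\big(k(\xi),\ \{u\in\mathcal U:\nabla h(\xi)\cdot(f(\xi)+g(\xi)u)\ge0\}\big).$$
When $\mathcal U=\mathbb R^n$, this equals $(-\mathcal L_{h,k})_+/|g^\top\nabla h|$.

**Theorem 3.** *Let Assumption 1 hold. If $n\ge3$, then*
$$\lim_{L\to\infty}L\,J(L)=\frac13\int_{\partial\mathcal C}\delta^3\,d\mathcal H^{n-1}.$$
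*If $n=2$, the right-hand side is a lower bound for $\liminf LJ(L)$, and $J(L)=O(1/L)$.*

**Remark 2.** The exponential and asymptotic conditions of [1] both force $\mathcal L_{h,u}\ge0$ on $\mathcal C\setminus\mathcal X_r$. At any gain, a controller satisfying either of them therefore costs at least
$$\int_{(\mathcal C\setminus\mathcal X_r)\cap\{\mathcal L_{h,k}<0\}}\frac{\mathcal L_{h,k}^2}{|g^\top\nabla h|^2}\,dx. \tag{2}$$
By Theorem 3, the lax conditions have no such floor.

## IV. Examples

In all examples $g=I$ and $\mathcal U=\mathbb R^n$.

**Example 1.** Let $\dot x=-x+u$ and $k=0$ on the unit ball. Let the target be a ball at distance $D>0$ from the origin. Then $Z=\{0\}$ and $\rho=|x|$. A grounded network crosses every sphere $|x|=t$ with $t<D$, so a radial segment is optimal. Theorem 2 gives
$$J(L)\sim\frac{c_nD^{n+2}}{n+2}\,L^{1-n}.$$
In the plane this is $D^4/(6L)$.

**Example 2.** Let $\dot x=u$. Fix a target ball and points $z_1,\dots,z_p$ outside its closure, and let $\mathcal C$ be a large ball. Take a Morse function $\varphi$ that equals $h$ near $\partial\mathcal C$ and has at least $p$ local minima. After composition with a diffeomorphism, $p$ of these minima are the $z_j$, and all other critical points lie in the target. Theorem 2(3) applies to
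$$k=\nabla\varphi\big/\sqrt{|\nabla\varphi|^2+\epsilon^2}.$$
Here $\rho\le1$, and $\rho\to1$ uniformly away from the critical points as $\epsilon\to0$. Hence $S$ tends to the Euclidean Steiner length for joining the $z_j$ to the target. For the lower bound, reconnect near $Z$ as in the proof of Theorem 2(2).

**Example 3.** Let $f$ be the Lorenz field with parameters $10$, $28$ and $8/3$, and let $k=0$. Every sufficiently large ball centred at $(0,0,38)$ makes $k$ strictly safe, and the three equilibria are hyperbolic. For any small target ball whose closure avoids them, Theorem 1 gives $cL^{-2}\le J(L)\le ML^{-2}$ for large $L$.

**Example 4.** Let $\dot x=x+u$ in $\mathbb R^3$, with $k=0$, $h=1-|x|^2$ and $\mathcal X_r=B(0,R)$, where $R<1$. Then $\delta=1$, and Theorem 3 gives $J(L)\sim4\pi/(3L)$. By (2), the exponential and asymptotic conditions cost at least $4\pi(1-R^5)/5$ at every gain.

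## V. Conclusion

For the fully actuated systems of Assumption 1, restoring safety at gain $L$ has cost of order $1/L$. Restoring reachability to a strictly safe controller has cost at most of order $L^{1-n}$. When the only failures are convergence to equilibria of one index, the sharp constant is a weighted Steiner length.

We have not determined the constant for mixed indices with $S_0<S$, for general recurrent dynamics, or for unsafe planar controllers. Underactuated and stochastic systems, and deadlines on the arrival time, are not treated.

## Appendix

Closed-loop fields are extended to bounded Lipschitz fields on $\mathbb R^n$ when needed. We use the following standard facts.

- **(F1)** If a continuum $A$ is not contained in a closed set $B$, then every component of $A\cap B$ meets $\partial B$.
- **(F2)** A set of finite length meets almost every level set of a Lipschitz function in finitely many points. A continuum of finite length is arcwise connected and rectifiable [20, Ch. 3].
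- **(F3)** At $\mathcal H^1$-almost every point of a rectifiable set of finite length, the blow-ups of its length measure converge weakly to the length measure of a line [21, Thm. 2.83].
- **(F4)** If $\mu$ is a Radon measure and $\limsup_{r\to0}\mu(\overline B(x,r))/(2r)\ge t$ on a Borel set $E$, then $\mu\ge t\,\mathcal H^1|_E$ [21, Thm. 2.56].

**The proof of Lemma 1:**

Let $\phi_t$ be the flow of $Y$, and let $q=\operatorname{dist}(\cdot,K)$. For $x\in K$, choose $t_x>0$ with $\phi_{t_x}(x)\notin K$. The Lipschitz function $\int_0^{t_x}q\circ\phi_t\,dt$ has derivative $q\circ\phi_{t_x}-q$ along the flow. This derivative is continuous, nonnegative on $K$, and positive at $x$.

By compactness, a finite sum $W$ of such functions has a continuous derivative $\dot W$ along the flow that is positive on $K$. We have $\nabla W\cdot Y=\dot W$ almost everywhere. Since $\nabla W$ is bounded and $Y$ is continuous, the mollifications $W_\epsilon$ satisfy $\nabla W_\epsilon\cdot Y\to\dot W$ uniformly on $K$. Take $w=W_\epsilon$ with $\epsilon$ small. ∎

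**The proof of Proposition 1:**

If (1) holds, then $\overline{\mathcal C}$ is forward invariant by Nagumo's theorem. On the compact set $\overline{\mathcal C}\setminus\mathcal X_r$, the function $w$ increases at a rate bounded away from zero. Every trajectory therefore enters $\mathcal X_r$.

Conversely, a reach-avoid controller has $\mathcal L_{h,u}\ge0$ on $\partial\mathcal C$, since otherwise some trajectory leaves at once. The function $\mathcal L_{h,u}$ is Lipschitz and $h\ge c\,d_\partial$ on $\overline{\mathcal C}$, which gives the first inequality in (1). Lemma 1 with $K=\overline{\mathcal C}\setminus\mathcal X_r$ gives the second. ∎

**The proof of Lemma 2:**

Let $K=\overline{\mathcal C}\setminus(N\cup\mathcal X_r)$, which contains $\partial\mathcal C$. Lemma 1 gives a smooth $w$ with $\mathcal L_{w,u_0}>0$ on $K$. After adding a small generic linear function, we may assume that $w$ is Morse. It then has finitely many critical points in $\overline{\mathcal C}$, all in $N\cup\mathcal X_r$.

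In dimension $n\ge2$, the compactly supported diffeomorphisms of a connected open set act transitively on tuples of distinct points. Hence some diffeomorphism $\Psi$, compactly supported in $N$, moves all the critical points in $N$ into $N\cap\mathcal X_r$. Replace $w$ by $w\circ\Psi^{-1}$. The function is unchanged near $K$, and now $\nabla w\ne0$ on $\overline{\mathcal C}\setminus\mathcal X_r$.

Let $\zeta:\overline{\mathcal C}\to[0,1]$ be smooth, equal to $1$ on $\partial\mathcal C$, and supported where $\mathcal L_{w,u_0}>0$. Put $Y=\zeta F_{u_0}+(1-\zeta)\nabla w$. For small $a>0$, the Lipschitz feedback $u_2=u_e+a\,g^{-1}Y$ takes values in $\mathcal U$. It is strictly safe, and $\mathcal L_{w,u_2}>0$ on $\overline{\mathcal C}\setminus\mathcal X_r$.

Let $\Pi_R$ denote the projection onto $\overline B(0,R)$, so that $|\Pi_R(p)-\Pi_{R'}(p')|\le|p-p'|+|R-R'|$. Define
$$u_1=u_e+\Pi_{\Lambda\operatorname{dist}(\cdot,N)}(u_0-u_e).$$
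Then $|u_1-u_0|$ has the stated form, and $\operatorname{Lip}(u_1)\le\operatorname{Lip}(u_0)+\Lambda+M_0-1$. By convexity, $u_1$ takes values in $\mathcal U$. The field $F_{u_1}$ vanishes on $N$ and is everywhere a nonnegative multiple of $F_{u_0}$. Hence $\mathcal L_{w,u_1}\ge0$ on $\overline{\mathcal C}\setminus\mathcal X_r$ and $\mathcal L_{h,u_1}\ge0$ on $\partial\mathcal C$.

For $0<\epsilon<1$, the feedback $(1-\epsilon)u_1+\epsilon u_2$ satisfies both inequalities strictly, so it is a reach-avoid controller. For small $\epsilon$, its Lipschitz constant is at most $\operatorname{Lip}(u_1)+1$. Letting $\epsilon\to0$ proves the bound. ∎

**The proof of Lemma 3:**

Put $m=n-1$.

*Step 1: one merger.* Let $0<r\le1/8$ and $V=\{\pm\frac12\}^m$. Fix a smooth nondecreasing function $\sigma$ that equals $0$ near $(-\infty,0]$ and $1$ near $[1,\infty)$. Define
$$a(t)=1-\Big(1-\frac r{\sqrt m}\Big)\sigma(t),\qquad \psi(t,y)=\min\Big\{1,\Big(2-\frac{\operatorname{dist}(y,a(t)V)}r\Big)_+\Big\},\qquad b_r=\psi\,\frac{\dot a}{a}\,y.$$
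The support of $b_r$ lies in $(0,1)\times[-\frac34,\frac34]^m$. On it we have $|y|\le Ma$, and always $a\ge r/\sqrt m$. Also, $\psi$ is $(M/r)$-Lipschitz. Differentiating in $t$ and $y$ gives
$$|b_r|\le M,\qquad\operatorname{Lip}(b_r)\le M/r,\qquad\operatorname{vol}(\operatorname{supp}b_r)\le Mr^m, \tag{3}$$
with $M$ independent of $r$.

If $\operatorname{dist}(y_0,V)\le r$, then $\psi=1$ along $y(t)=a(t)y_0$. This curve therefore solves $\dot y=b_r(t,y)$, and $|y(1)|\le r$.

*Step 2: a cascade.* Choose $e_1,\dots,e_p\in[0,1]^m$ such that the balls of radius $1/16$ about the points of $\bigcup_i(\mathbb Z^m+e_i)$ cover $\mathbb R^m$. For $j\ge1$, set
$$\theta=2^{1/n},\qquad s_j=2^{-j},\qquad\tau_j=\frac{\theta-1}{2p}\,\theta^{-j},\qquad r_j=\frac{\theta^j}{\lambda}.$$
Let $j_1$ be the largest $j$ with $r_j\le1/8$. Then $r_{j_1}>1/16$ and $s_{j_1}\le(16/\lambda)^n$.

Call the cubes of the grid $2s_j\mathbb Z^m$ the cubes of level $j$. For $j\le j_1$, *stage $j$* lasts for time $\tau_j$. In the cube of level $j$ with centre $y_*$, it uses the field
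$$\frac{s_j}{\tau_j}\,b_{r_j}\Big(\frac t{\tau_j},\frac{y-y_*}{s_j}\Big).$$
It carries every point within $s_jr_j$ of a centre of level $j+1$ to within $s_jr_j$ of a centre of level $j$. By (3), stage $j$ has the following bounds.

- Its amplitude is at most $Ms_j/\tau_j\le M(\theta/2)^j$.
- Its Lipschitz constant in $(t,y)$ is at most $M(1+s_j/\tau_j)/(\tau_jr_j)\le M\lambda$.
- Its squared integral over one period in $y$ is at most
$$Ms_j^2\tau_j^{-1}r_j^m\le M4^{-j}\theta^{nj}\lambda^{-m}=M2^{-j}\lambda^{-m}.$$

Fix $j_0\geq 1$, independent of $\lambda$, so that the amplitudes for $j\ge j_0$ are at most $\eta$. The *cascade* runs the stages $j_1,j_1-1,\dots,j_0$ in succession. It takes time at most $1/(2p)$, and we pad it with the zero field to exactly this duration. Its squared integral is at most $M\lambda^{-m}$.

Let $H$ be the set of points within $s_{j_1}/16$ of a centre of level $j_1+1$. Since $s_jr_j\le s_{j-1}r_{j-1}$, the cascade carries $H$ to within $s_{j_0}r_{j_0}\le1/\lambda$ of the centres of level $j_0$.

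*Step 3: all initial points.* The centres of level $j_1+1$ form a translate of $s_{j_1}\mathbb Z^m$. Hence the sets $H+s_{j_1}e_i$ cover $\mathbb R^m$.

Put $t_i=(2i-1)/(2p)$. On $[t_i-\frac1{2p},t_i]$, let $b$ be the cascade translated by $s_{j_1}e_i$. On $[t_i,t_i+\frac1{2p}]$, put $b(t,y)=-b(2t_i-t,y)$. The second interval undoes the first, so every solution satisfies $y(i/p)=y(0)$ for all $i$.

If $y(0)\in H+s_{j_1}e_i$, then $y(t_i)$ lies within $1/\lambda+\sqrt m\,s_{j_1}\le M/\lambda$ of a centre of level $j_0$. Take $P$ to be the product of $\{t_1,\dots,t_p\}$ with the set of these centres. ∎

**The proof of Lemma 4:**

Take $s<\operatorname{dist}(Z,\partial\mathcal C)$. Choose $\epsilon>0$ so that the balls $\overline B(z,2\epsilon)$, $z\in Z$, are disjoint and lie in $\{d_\partial>s\}\setminus\overline{\mathcal X_r}$. By hyperbolicity, we may also assume that $z$ is the only complete nominal orbit in $\overline B(z,\epsilon)$. Define the following subsets of $\mathcal C$:
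$$K=\{d_\partial\ge s\}\setminus\Big(\mathcal X_r\cup\bigcup_zB(z,\epsilon)\Big),\qquad G=\{d_\partial>s/2\}\setminus\bigcup_z\overline B(z,\epsilon/2).$$
Then $K$ is compact, $G\supset K$ is open, and $F\ne0$ on $K$.

*Step 1: disjoint flow boxes.* Choose finitely many nominal flow boxes $\Theta_l:[-1,1]\times\overline B(0,2)\to G$ such that the sets $\Theta_l((-1,0)\times B(0,1))$ cover $K$. We select disjoint closed transversal discs, treating one $l$ at a time.

For $|y|\le1$, the segment $\Theta_l([0,1]\times\{y\})$ meets the discs already selected in finitely many points. So there are an open interval $I_y\subset(0,1)$ and a radius $0<r_y<1/3$ such that $\Theta_l(I_y\times\overline B(y,3r_y))$ misses those discs. Cover $\overline B(0,1)$ by finitely many balls $B(y,r_y)$, and choose distinct times $t_y\in I_y$. Add the discs $\Theta_l(\{t_y\}\times\overline B(y,3r_y))$ to the selection.

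Flowing all the discs for a short time $\tau$ gives pairwise disjoint boxes
$$\Phi_i:[0,1]\times\overline B(0,3)\to G,\qquad\partial_t\Phi_i=\tau F\circ\Phi_i.$$
Every nominal trajectory from $K$ crosses one of the *entrances* $\Phi_i(\{0\}\times B(0,1))$ at a positive time, before it leaves $G$.

*Step 2: insertion.* Take $b$ and $P$ from Lemma 3, with amplitude bound $\eta'<1$. Let $\zeta(y)$ be a cutoff equal to $1$ on $\overline B(0,2)$ and supported in $B(0,3)$. Define $v$ by
$$(gv)\circ\Phi_i=\tau^{-1}\zeta(y)\,D_y\Phi_i\,b(t,y)$$
in each box, and $v=0$ elsewhere. In box coordinates, $F+gv$ becomes $\tau^{-1}(1,\zeta b)$.

A trajectory through an entrance stays in $|y|<2$ until it has crossed the box. It therefore passes within $M/\lambda$ of the finite set
$$\mathcal P=Z\cup\bigcup_i\Phi_i\big(P\cap([0,1]\times\overline B(0,3))\big).$$

We have $|v|\le M'\eta'$, where $M'$ depends only on the boxes and on $g$. For small $\eta'$, this gives $|v|\le\eta$ and $k+v\in\mathcal U$. The other bounds on $v$ follow from Lemma 3, after dividing its parameter $\lambda$ by a constant.

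*Step 3: trajectories.* By Gronwall's inequality, the trajectories of $F+gv$ and $F$ stay $O(\eta')$-close on bounded time intervals, uniformly in $\lambda$. By compactness, two properties of the nominal flow therefore persist when $\eta'$ is small:

- Every trajectory from $K$ meets an entrance before leaving $G$.
- For $z\in Z$, every point with $\epsilon/2\le|x-z|\le\epsilon$ leaves $\overline B(z,\epsilon)$ in forward or backward time.

By the first property, a trajectory of $F_{u_0}$ that meets $K$ passes within $M/\lambda$ of $\mathcal P$. A trajectory that misses $K\cup\mathcal X_r$ stays either in $\{d_\partial<s\}$ or in a single ball $B(z,\epsilon)$. In the latter case, the second property puts its limit set inside $B(z,\epsilon/2)$, where $v=0$. The limit set is then $\{z\}$, and $z\in\mathcal P$. ∎

**The proof of Theorem 1:**

*Upper bound.* Apply Lemma 4 with $\lambda=L/3$, and put $u_0=k+v$. Choose $s$ and $\eta$ so small that $\mathcal L_{h,u_0}\ge c$ on $\{d_\partial\le s\}$. No trajectory can then stay in that set.

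Join each point of $\mathcal P$ to $\mathcal X_r$ by a polygonal arc in $\mathcal C$. The union $\Sigma$ of these arcs does not depend on $L$. Apply Lemma 2 with $\Lambda=L/3$, taking $N$ to be the $2M/\lambda$-neighbourhood of $\Sigma$. The resulting gain is at most $L$ when $L$ is large. The difference $u_1-u_0$ is uniformly bounded and is supported within $O(1/L)$ of $\Sigma$. Hence
$$J(L)\le2\int|v|^2+2\int|u_1-u_0|^2=O(L^{1-n}).$$

*Lower bound with an equilibrium.* Let $z\in Z$. In a balanced network, the component of $z$ reaches $\overline{\mathcal X_r}$ or another point of $Z$. It therefore crosses a fixed spherical shell about $z$ on which $\omega\ge c$. Thus $S_0>0$, and the bound follows from Theorem 2(1), whose proof does not use Theorem 1.

*Lower bound with an attractor.* By the converse Lyapunov theorem [19], there is a smooth function $V\geq 0$ near the attractor that vanishes exactly on it and satisfies $\mathcal L_{V,k}<0$ elsewhere. Choose $0<a<a'$ so that $\{V\le a'\}$ is compact in $\mathcal C\setminus\overline{\mathcal X_r}$.

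Under a reach-avoid controller $u$, a trajectory starting on the attractor reaches every level in $[a,a']$. At its first arrival on a level we have $\mathcal L_{V,u}\ge0$, and hence $|u-k|\ge c_1$ for a fixed $c_1\in(0,1)$. Taking levels spaced by $M/L$ gives at least $cL$ such points, at mutual distance at least $1/L$.

For large $L$, the map $u-k$ is $2L$-Lipschitz. So $|u-k|\ge c_1/2$ on the disjoint balls of radius $c_1/(4L)$ about these points. Each ball contributes at least $cL^{-n}$ to the cost. ∎

**The proof of Lemma 5:**

We may assume that $\Gamma$ is not a point. Fix $x\in\Gamma$ with $\rho(x)>0$, and write $\rho_r=\min\rho$ over $\overline B(x,r)\cap\overline{\mathcal C}$. We take $r$ so small that $\rho_r>0$ and $\Gamma\not\subset\overline B(x,r)$. For $a\in A_i\cap\overline B(x,r)$ and $y\in\overline{\mathcal C}$,
$$|v_i(y)|\ge(\rho_r-L_i|y-a|)_+. \tag{4}$$

*Step 1: finite length.* For large $i$, the set $A_i$ meets every sphere about $x$ with radius in $[r/4,3r/4]$. It therefore contains at least $rL_i/(2\rho_r)$ points in this shell at mutual distance at least $\rho_r/L_i$. The balls of radius $\rho_r/(2L_i)$ about these points are disjoint, and at least a third of each lies in $\mathcal C$. By (4) and weak convergence,
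$$\mu(\overline B(x,r))\ge c\,\rho_r^{n+1}r.$$
By (F4), the set $\Gamma\cap\{\rho\ge t\}$ has finite length for every $t>0$.

*Step 2: tangents.* By (F1) and (F2), for almost every small $r$ the set $\Gamma\cap\overline B(x,r)$ is a finite union of continua of finite length. Hence $\Gamma\cap\{\rho>0\}$ is rectifiable. It suffices to consider points $x$ at which (F3) holds. Let the line be $\mathbb Re$, with $|e|=1$.

Connectedness gives $\mathcal H^1(\Gamma\cap B(y,t))\ge t$ for all $y\in\Gamma$ and $t<\frac12\operatorname{diam}\Gamma$. So the weak convergence in (F3) implies that $(\Gamma-x)/r$ converges to $\mathbb Re$ locally in the Hausdorff sense.

Fix a small $\epsilon>0$. Take $r$ small and then $i$ large. The set $A_i\cap\overline B(x,r)$ then lies within $\epsilon r$ of the segment $x+[-r,r]e$, and it comes within $\epsilon r$ of every point of that segment.

Project this set by $y\mapsto e\cdot(y-x)$. By (F1), each of its components reaches the sphere. Each component therefore projects onto an interval containing a number of modulus at least $(1-\epsilon)r$. It follows that the projection covers $[-(1-2\epsilon)r,(1-2\epsilon)r]$ except for at most one interval, and that interval has length at most $2\epsilon r$. The covered part has measure at least $2(1-3\epsilon)r$.

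*Step 3: slicing.* For each covered value, choose a point $a\in A_i\cap\overline B(x,r)$ that projects to it. For large $i$, the disc in $a+e^\perp$ with centre $a$ and radius $\rho_r/L_i$ lies in $B(x,r)$. The integral over this disc of the square of the right-hand side of (4) equals $c_n\rho_r^{n+1}L_i^{1-n}$.

If $x\in\mathcal C$, the whole disc lies in $\mathcal C$ when $r$ is small. Now let $x\in\partial\mathcal C$, with inward unit normal $\nu$. The line $\mathbb Re$ lies in the tangent half-space, so $e\perp\nu$. For small $r$, the function $h$ increases in $B(x,r)$ along every unit direction whose inner product with $\nu$ exceeds $\epsilon$. The corresponding sector of the disc lies in $\mathcal C$, and its share of the integral tends to $1/2$ as $\epsilon\to0$.

Apply Fubini's theorem, and let $i\to\infty$, $r\to0$ and $\epsilon\to0$ in this order. We obtain
$$\liminf_{r\to0}\frac{\mu(\overline B(x,r))}{2r}\ge c_n\,\omega(x)$$
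for $\mathcal H^1$-almost every $x\in\Gamma\cap\{\rho>0\}$. The lemma follows from (F4). ∎

**The proof of Theorem 2:**

*Part 1.* Let $u$ be a reach-avoid controller. Then $F_u\neq0$ on $\overline{\mathcal C}\setminus\mathcal X_r$, and $\mathcal L_{h,u}\ge0$ on $\partial\mathcal C$. Consider the compact set
$$A=\{x\in\overline{\mathcal C}\setminus\mathcal X_r:\ (1-t)F(x)+tF_u(x)=0\text{ for some }t\in[0,1]\}.$$
It contains $Z$. It misses $\partial\mathcal C$, because $k$ is strictly safe. The defining equation reads $k-u_e=-t(u-k)$, so $|u-k|\ge\rho$ on $A$.

Let $A^0$ be a component of $A$ that misses $\overline{\mathcal X_r}$. In a compact metric space, a component is the intersection of the open-and-closed sets that contain it. Hence $A^0$ has an open neighbourhood $O$ with
$$\overline O\subset\mathcal C\setminus\overline{\mathcal X_r},\qquad\partial O\cap A=\emptyset,\qquad O\cap Z=A^0\cap Z.$$
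The linear homotopy from $F$ to $F_u$ does not vanish on $\partial O$. Therefore $\deg(F,O,0)=\deg(F_u,O,0)=0$, and the indices in $A^0$ sum to zero.

Now let $u_i$ be reach-avoid controllers with $\operatorname{Lip}(u_i)\le L_i\to\infty$, and suppose the measures $\mu_i=L_i^{n-1}|u_i-k|^2dx$ have bounded mass. Let $A_{i,z}$ be the component containing $z\in Z$ of the set $A$ associated with $u_i$. Pass to a subsequence along which:

- $\mu_i\rightharpoonup\mu$;
- each $A_{i,z}$ converges to a continuum $\Gamma_z$;
- the partition of $Z$ induced by the sets $A_{i,z}$ is constant, and so is the list of those that meet $\overline{\mathcal X_r}$.

Put $\Gamma=\bigcup_z\Gamma_z$. In a component of $\Gamma$ that misses $\overline{\mathcal X_r}$, the points of $Z$ form a union of classes of the partition, each with index sum zero. So $\Gamma$ is a balanced network.

Apply Lemma 5 for each $z$, with $v_i=u_i-k$ and Lipschitz constants $L_i+\operatorname{Lip}(k)\sim L_i$. Splitting $\Gamma$ into disjoint Borel subsets of the sets $\Gamma_z$ gives
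$$\mu\ge c_n\,\omega\,\mathcal H^1|_\Gamma. \tag{5}$$
Comparing total masses proves Part 1.

*Part 2.* We may assume $Z\ne\emptyset$, since otherwise $k$ is already a reach-avoid controller. Let $\Gamma$ be a grounded network with $\ell(\Gamma)<\infty$, and let $\epsilon>0$. We first replace $\Gamma$ by finitely many smooth arcs.

Let $G_r$ be the open $r$-neighbourhood of $Z\cup\overline{\mathcal X_r}$. Outside $G_r$ the weight $\omega$ is bounded away from zero, so $\Gamma\setminus G_r$ has finite length. By (F1) and (F2), for almost every small $r$ it is a finite union of arcwise connected continua.

Collapse each ball $\overline B(z,r)$ to a vertex, and collapse the closed $r$-neighbourhood of $\overline{\mathcal X_r}$ to a root. The image of $\Gamma$ is connected, and hence arcwise connected. Grow a tree from the root as follows. Take an arc from an unattached vertex to the current tree, stop it at its first contact with the tree, and keep only the part after its last unattached vertex. Repeating this gives $|Z|$ rectifiable arcs in $\Gamma$ with disjoint interiors. At most $2|Z|$ segments, each of length at most $2r$, join their ends on $\partial G_r$ to $Z$ or to $\mathcal X_r$.

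Subdivide the arcs at the junctions. Each arc makes at most countably many excursions from $\partial\mathcal C$ into $\mathcal C$. Keep finitely many of them, including any initial and final pieces, and project the others onto $\partial\mathcal C$. The added weighted length can be made arbitrarily small. Approximate each of the finitely many resulting pieces by a piecewise smooth path with the same endpoints. Boundary pieces are approximated within $\partial\mathcal C$, and the others within $\overline{\mathcal C}$.

We obtain finitely many smooth arcs $\gamma_j$ whose union $\Sigma$ contains $Z$. Every component of $\Sigma$ meets $\mathcal X_r$, and
$$\sum_j\vartheta_j\int_{\gamma_j}\rho^{n+1}d\mathcal H^1\le\ell(\Gamma)+\epsilon,$$
where $\vartheta_j=1/2$ if $\gamma_j\subset\partial\mathcal C$ and $\vartheta_j=1$ otherwise.

Let $N=\{x\in\mathcal C:\operatorname{dist}(x,\Sigma)<L^{-2}\}$. Since $N$ is a neighbourhood of $Z$, every nominal trajectory meets $N\cup\mathcal X_r$. Lemma 2, with $u_0=k$ and $\Lambda=L-\operatorname{Lip}(k)-M_0$, gives
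$$J(L)\le\sum_j\int_{\mathcal C}\big(\rho(x)+L^{-1}-\Lambda\operatorname{dist}(x,\gamma_j)\big)_+^2dx.$$

Use tubular coordinates about $\gamma_j$, and rescale the normal variable by $\Lambda$. The end caps contribute $O(L^{-n})$. If $\gamma_j\subset\partial\mathcal C$, the rescaled normal sections of $\mathcal C$ converge to half-spaces. By dominated convergence, the $j$th integral is at most
$$\Big(c_n\vartheta_j\int_{\gamma_j}\rho^{n+1}d\mathcal H^1+o(1)\Big)L^{1-n}.$$
Sum over $j$, let $\epsilon\to0$, and take the infimum over $\Gamma$.

*Part 3.* When all indices agree, $S_0=S$, so the limit follows from Parts 1 and 2. For the given sequence $u_i$, the network in (5) is grounded, and $\mu$ has mass $c_nS\le c_n\ell(\Gamma)$. Hence (5) is an equality and $\ell(\Gamma)=S$. ∎

**The proof of Theorem 3:**

At $\xi\in\partial\mathcal C$, call an input *strict* if it is interior to $\mathcal U$ and gives $\dot h>0$. The input $u_e+t\,g^\top\nabla h$ is strict for small $t>0$. By convexity, strict inputs are dense in the set that defines $\delta(\xi)$. They remain strict at nearby points, so $\delta$ is upper semicontinuous. It is lower semicontinuous because $\mathcal U$ is closed. Thus $\delta$ is continuous.

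*Lower bound.* A reach-avoid controller satisfies $|u-k|\ge\delta$ on $\partial\mathcal C$. At distance $t$ from $\xi$ along the inward normal, we therefore have
$$|u-k|\ge\big(\delta(\xi)-(L+\operatorname{Lip}(k))\,t\big)_+.$$
Integrating the square in normal coordinates gives $\liminf LJ(L)\ge\frac13\int\delta^3$.

*Upper bound, Step 1: the boundary layer.* Fix $0<\epsilon<1/4$. A partition of unity gives a smooth map $q$ on $\overline{\mathcal C}$ such that, on $\partial\mathcal C$, the input $k+q$ is strict and $|q|<\delta+\epsilon$.

Since $k\ne u_e$ on $\partial\mathcal C$, the map $(\xi,t)\mapsto-q(\xi)-t(k-u_e)(\xi)$ from $\partial\mathcal C\times\mathbb R$ to $\mathbb R^n$ is proper. Its regular values therefore have finite preimages. By Sard's theorem, we may add a small regular value to $q$. The set
$$E=\{\xi\in\partial\mathcal C:\ F(\xi)+\chi\,g(\xi)q(\xi)=0\text{ for some }\chi\in[0,1]\}$$
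is then finite. With $\Pi_R$ as in the proof of Lemma 2, put
$$v_\partial=q-\Pi_{(1-3\epsilon)Ld_\partial}(q).$$
This equals $\chi q$ with $0\le\chi\le1$, and it equals $q$ on $\partial\mathcal C$. It is supported in $\{d_\partial<M_1/L\}$, where $M_1=4\max|q|+1$. Moreover,
$$\operatorname{Lip}(v_\partial)\le(1-3\epsilon)L+O(1),\qquad L\int_{\mathcal C}|v_\partial|^2\le\frac{\int_{\partial\mathcal C}(\delta+\epsilon)^3}{3(1-3\epsilon)}+o(1). \tag{6}$$

*Step 2: walls of small area.* Fix $\gamma>0$. Cover $\partial\mathcal C$ by finitely many small open balls $B_j$, centred on $\partial\mathcal C$, whose boundaries are transversal to $\partial\mathcal C$. We can choose them, together with vectors $p_j$, as follows.

- If the centre of $B_j$ is in $E$, then $p_j\cdot F>1$ on $B_j\cap\overline{\mathcal C}$. The caps $\overline{B_j}\cap\partial\mathcal C$ of these balls have total area less than $\gamma$.
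- Otherwise, $p_j\cdot(F+\chi gq)>1$ on $B_j\cap\overline{\mathcal C}$ for all $\chi\in[0,1]$. Here we separate the origin from a segment that does not contain it.

Choose $s$ so small that the balls cover the collar $\{x\in\overline{\mathcal C}:d_\partial\le s\}$. Decrease $s$ until the intersections of the spheres $\partial B_j$ with the collar are smooth bands of total area less than $\gamma$. Let $W$ be the union of these bands and the caps. It has finitely many components. For small $r$, its $r$-neighbourhood has volume at most $5\gamma r$.

Apply Lemma 4 with $\lambda=\epsilon L$, and with $\eta\le1$ so small that $|p_j\cdot gv|\le1/2$ for all $j$. For large $L$, the supports of $v$ and $v_\partial$ are disjoint. The feedback $u_0=k+v+v_\partial$ then takes values in $\mathcal U$ and is strictly safe.

Suppose a trajectory of $F_{u_0}$ stays in the collar and keeps distance at least $M_1/L$ from $W$. It cannot cross a band, so it stays in one ball $B_j$. If that ball is centred in $E$, the trajectory also avoids the support of $v_\partial$. Indeed, the segment from a point of $B_j$ in that support to its nearest boundary point meets a band or the cap. For either kind of ball we get $p_j\cdot\dot x\ge1/2$ for all time, which is impossible.

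Consequently, every trajectory enters $\mathcal X_r$, or comes closer than $M_1/L$ to $W$, or comes closer than $M_2/L$ to $\mathcal P$. Here $M_2$ does not depend on $L$.

*Step 3: braking.* Join each point of $\mathcal P$ and each component of $W$ to $\mathcal X_r$ by a piecewise smooth arc. Let $N$ be the union of the $M_1/L$-neighbourhood of $W$ and the $M_2/L$-neighbourhood of these arcs, both taken in $\mathcal C$. Apply Lemma 2 with $\Lambda=\epsilon L$. The resulting gain is at most $(1-\epsilon)L+O(1)\le L$.

The difference $u_1-u_0$ is bounded by a constant $M_3$ that does not depend on $\gamma$. It is supported within $M_3/(\epsilon L)$ of $N$. Hence
$$\int_{\mathcal C}|u_1-u_0|^2\le\frac{M_\epsilon\gamma}{L}+O(L^{1-n}),$$
with $M_\epsilon$ independent of $\gamma$. Together with (6) and $\int|v|^2=O(L^{1-n})$, this gives $J(L)=O(1/L)$ for every $n\ge2$.

For $n\ge3$, the terms $O(L^{1-n})$ are $o(1/L)$. The triangle inequality in $L^2$ then gives
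$$\limsup_{L\to\infty}\sqrt{LJ(L)}\le\left(\frac{\int_{\partial\mathcal C}(\delta+\epsilon)^3}{3(1-3\epsilon)}\right)^{1/2}+\sqrt{M_\epsilon\gamma}.$$
Let $\gamma\to0$ and then $\epsilon\to0$. ∎
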